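\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\wh{\widehat}
\def\wt{\widetilde}

\begin{document}

\title[Risk consistency in case control studies]{A short proof of risk consistency for $\ell_1$ regularized likelihood estimators in case control studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bunea and Barbu (2009) showed that the excess risk of $\ell_1$ penalized logistic regression tends to zero in sparse case-control models, whatever the dependence among the bounded covariates. We give a one page proof that quotes only the inequalities of Hoeffding and Markov. Its main step compares the maximizer of an empirical process with an independent copy of itself, and does the work of both symmetrization and contraction. The penalty stays inside the maximum, so neither peeling nor concentration of suprema is needed. The outcome is a finite sample bound, valid for every tuning parameter. The same step yields the $\ell_1$ rate and the odds ratio consistency stated by those authors. Their variable selection theorem fails as stated; we give counterexamples and prove a corrected version.
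\end{abstract}
\maketitle

\section{Introduction}

In a case-control study the numbers of healthy ($Y=0$) and diseased ($Y=1$) subjects are fixed in advance, and $M$ covariates are recorded for each subject. The data are two independent samples,
\begin{equation}\label{retro}
X_1,\ldots,X_n \ \mbox{ i.i.d. from } f_0, \qquad X_{n+1},\ldots,X_{2n} \ \mbox{ i.i.d. from } f_1 .
\end{equation}
Write $z=(1,x)$ for $x\in\RR^M$, and $\psi(t)=\log(1+e^t)$. We use the logistic model in the parametrization of Prentice and Pyke (1979):
\begin{equation}\label{model}
f_0=2p_0q,\qquad f_1=2p_1q,\qquad p_1(x)=1-p_0(x)=\psi'(\theta^{*\prime}z).
\end{equation}
Here $\theta^*=(\delta^*,\beta^*)\in\RR\times\RR^M$, and $q$ is a density with respect to an arbitrary dominating measure, denoted $dx$. The support $I^*$ of $\beta^*$ has $k^*$ elements. All of $M$, $q$ and $\theta^*$ may change with $n$.

Bunea and Barbu (2009), henceforth [BB], studied the $\ell_1$ penalized likelihood estimator under (\ref{retro}). The result they single out as central is their Theorem 3.1: if the covariates and the coefficients are bounded, and $k^*$ times the tuning parameter tends to zero, then the excess risk tends to zero in probability. We know of two proofs.

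\medskip
\noindent (1) The proof in [BB] controls two ratio-type empirical processes. It uses the bounded difference inequality and Lemma 3 of Wegkamp (2007), which in turn rests on symmetrization, contraction and a dyadic peeling of the parameter set. Van de Geer (2008) uses similar tools for prospective samples.

\medskip
\noindent (2) A shorter proof can be assembled from the theory of Rademacher averages, as in Bartlett and Mendelson (2002) and Kakade, Sridharan and Tewari (2009). One confines the estimator to an $\ell_1$ ball, symmetrizes by means of a second sample, removes the loss by the contraction inequality of Ledoux and Talagrand (1991), and applies a maximal inequality.

\medskip
\noindent The short analyses of the logistic Lasso by Bach (2010), Huang and Zhang (2012) and Kwemou (2012) measure risk at the observed covariates. They do not give this theorem, in which the risk is an integral over new covariates and nothing is assumed about their dependence.

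This paper contributes the following.

\medskip
\noindent (I) We prove the theorem with a single comparison in place of symmetrization followed by contraction. The comparison is proved in full, in a few lines, with no second sample and no symmetrized loss process. What remains is one application of Hoeffding's inequality. The bound obtained is stronger than that of [BB].

\medskip
\noindent (II) We settle the other consistency statements of [BB]. Their Theorems 3.3 and 3.4, on rates and on the odds ratio, follow from the same comparison. Their Corollary 3.2 and Theorem 4.1 are false as stated, and we repair the latter. None of this is needed for (I).

\medskip
The comparison inequality, Lemma \ref{exchange} below, can also be derived from symmetrization and contraction. Our contribution is its direct proof, which we have not seen elsewhere and which combines known ideas. Changing one summand at a time in the presence of an arbitrary additive term, and the closing two-point estimate, come from the proof of contraction by Meir and Zhang (2003). Maurer and Pontil (2019) interleave such an induction with a two-sample symmetrization, for nonlinear statistics. Independent copies of a data dependent parameter are common in information-theoretic risk bounds, see Xu and Raginsky (2017). Retaining a negative term inside the maximum is the offset device of Liang, Rakhlin and Sridharan (2015), whose offset is quadratic.

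Section 2 defines the estimator and states three lemmas. Section 3 contains the main theorem and the results on estimation, Section 4 treats variable selection, and Section 5 concludes. The Appendix holds the proofs; its first four form the complete proof of the main theorem.

\section{Penalized logistic regression under case-control sampling}

Let $Z_i=(1,X_i)$, with coordinates indexed by $0,\ldots,M$. Let $Y_i=0$ for $i\le n$ and $Y_i=1$ for $i>n$. For $\theta=(\delta,\beta)$ define
\[
Q_n(\theta)=\frac1{2n}\sum_{i=1}^{2n}\{\psi(\theta'Z_i)-Y_i\theta'Z_i\},\qquad Q(\theta)=\EE Q_n(\theta),\qquad G=Q-Q_n .
\]
Given $\lambda>0$, the estimator $\wh\theta=(\wh\delta,\wh\beta)$ is any measurable minimizer of the continuous and coercive function $Q_n(\theta)+\lambda|\beta|_1$. Its excess risk, denoted $\Delta(\wh\theta,\theta^*)$ in [BB], is $\Delta=Q(\wh\theta)-Q(\theta^*)$. By (\ref{model}), $Q(\theta)=\int\{\psi(\theta'z)-p_1(x)\theta'z\}q(x)dx$. Hence, by the convexity of $\psi$,
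\begin{equation}\label{bregman}
\Delta=\int\big\{\psi(\wh\theta'z)-\psi(\theta^{*\prime}z)-\psi'(\theta^{*\prime}z)(\wh\theta-\theta^*)'z\big\}q(x)dx\ \ge\ 0 .
\end{equation}
The boundedness assumption of [BB] is in force throughout.

\medskip
\noindent{\it Assumption 1.} For positive constants $L$ and $B$, free of $n$ and $M$,

\noindent (i) $|X_i|_\infty\le L$ almost surely, for every $i$;

\noindent (ii) $|\theta^*|_\infty\le B$.

\medskip
\noindent We put $K=1+L$. The first lemma locates the estimator; a bound of this kind also opens the proof in [BB].

\begin{lemma}\label{size}
Almost surely, $(\lambda/K)|\wh\theta|_1\le\lambda|\wh\beta|_1\le1$.
\end{lemma}

The second lemma replaces a centered Lipschitz loss by a linear function of the parameter. Let $\varepsilon_1,\varepsilon_2,\ldots$ be independent uniform signs, independent of the data.

\begin{lemma}\label{exchange}
Let $Z_1,\ldots,Z_m$ be independent bounded random vectors in $\RR^{M+1}$, let $\phi_1,\ldots,\phi_m:\RR\to\RR$ be $1$-Lipschitz, and let $F$ be continuous on a non-empty compact set $T\subset\RR^{M+1}$. Then
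\[
\EE\max_{\theta\in T}\Big\{F(\theta)+\sum_{i=1}^m\big[\EE\phi_i(\theta'Z_i)-\phi_i(\theta'Z_i)\big]\Big\}
\le
\EE\max_{\theta\in T}\Big\{F(\theta)+2\sum_{i=1}^m\varepsilon_i\theta'Z_i\Big\}.
\]
\end{lemma}

When $-F$ is a large enough $\ell_1$ penalty, it dominates the linear term outside a rare event. This gives the third lemma.

\begin{lemma}\label{noise}
Let $s>0$, $T_s=\{\theta: s|\theta|_1\le1\}$ and $\theta^\circ\in T_s$. The non-negative random variable
\[
W(s,\theta^\circ)=\max_{\theta\in T_s}\big\{G(\theta)-G(\theta^\circ)-s|\theta-\theta^\circ|_1\big\}
\]
satisfies
\[
\EE W(s,\theta^\circ)\le\eta(s):=\frac{8K(M+1)}{s}\exp\Big(-\frac{ns^2}{4K^2}\Big).
\]
\end{lemma}

\section{Consistency of the risk and of the odds ratio}

In [BB] the tuning parameter is $\lambda=2r$, for two explicit sequences $r$. Both satisfy
\begin{equation}\label{er}
r\ \ge\ 6L\log n\,\sqrt{\frac{2\log(2(M\vee n))}{n}},
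\end{equation}
and we allow any sequence with this property. The second assertion below is therefore [BB, Theorem 3.1].

\begin{theorem}\label{main}
Under Assumption 1, for every $n$, $M$ and $\lambda>0$,
\begin{equation}\label{risk}
\EE\Delta\le\lambda|\beta^*|_1+\eta(\lambda/K).
\end{equation}
In particular, if $\lambda=2r$ and $k^*r\to0$, then $\PP(\Delta>\alpha)\to0$ for every $\alpha>0$.
\end{theorem}

\noindent{\it Remark.} For $\lambda=2r$ the remainder in (\ref{risk}) is $o(1/n)$, whereas the bound in [BB] contains a term of order $1/\log n$. The remainder is already at most $1/n$ for $\lambda=4K^2\sqrt{\log(2(M\vee n))/n}$. Risk consistency under (\ref{retro}) thus does not require the factor $\log n$ in (\ref{er}).

\medskip
From now on $\lambda=2r$. The next lemma covers the case $k^*=0$ and supplies counterexamples.

\begin{lemma}\label{null}
If $\big|\int(p_1(x)-\frac12)\,x\,q(x)dx\big|_\infty\le 3r/2$, then $\PP(\wh\theta=0)\to1$.
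\end{lemma}

\noindent{\it Remark.} Corollary 3.2 of [BB] asserts that $\sup_x|(\wh\theta-\theta^*)'z|\to0$ in probability under the hypotheses of Theorem \ref{main} alone. To see that this fails, take $M=L=1$, $\theta^*=(0,1)$ and $r\to0$. Let $q$ be symmetric and positive on $[-1,1]$, with $\int x^2q(x)dx\le r$. By symmetry, (\ref{model}) defines two densities. Since $|p_1(x)-\frac12|\le|x|/4$, Lemma \ref{null} applies, and the supremum equals $1$ with probability tending to one. The proofs in [BB] of the next two theorems use that corollary; ours do not.

\medskip
Let $V$ be the diagonal matrix with ones at the indices in $J=I^*\cup\{0\}$ and zeros elsewhere, and let
\[
\Sigma=\frac1{2n}\sum_{i=1}^{2n}p_0(X_i)p_1(X_i)Z_iZ_i',\qquad H=\EE\Sigma=\int\psi''(\theta^{*\prime}z)zz'q(x)dx .
\]
{\it Condition H} of [BB] requires $\Sigma-bV$ to be positive semidefinite almost surely, for a constant $0<b\le1$. Taking expectations gives the following weaker condition, which is all we need.

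\medskip
\noindent{\it Condition $\bar H$.} For a constant $0<b\le 1$, the matrix $H-bV$ is positive semidefinite.

\medskip
\noindent The distinction matters. We show in the Appendix that Condition H, read literally, forces $k^*=0$. Condition $\bar H$ holds, for instance, whenever $k^*$ is bounded and the eigenvalues of $\int zz'q(x)dx$ are bounded away from zero.

\begin{theorem}\label{rates}
Suppose that Assumption 1 and Condition $\bar H$ hold and $k^*r\to0$. Then
\[
\PP\big(|\wh\delta-\delta^*|+|\wh\beta-\beta^*|_1\le 6rk^*/b\big)\longrightarrow1 .
\]
\end{theorem}

This contains [BB, Theorem 3.3], where each of the two terms is bounded by $6rk^*/(bw)$ with $w<1$ close to one.

For $x$ and a reference point $x_0$ in $[-L,L]^M$, the odds ratio is $R(x)=\exp\{\beta^{*\prime}(x-x_0)\}$. Its estimate $\wh R$ has $\wh\beta$ in place of $\beta^*$. The last assertion below is [BB, Theorem 3.4].

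\begin{theorem}\label{odds}
Under the hypotheses of Theorem \ref{rates}, $\sup_x|\wh R(x)/R(x)-1|\to0$ in probability. If moreover $|\beta^*|_1$ is bounded, as it is under Condition H, then $\sup_x|\wh R(x)-R(x)|\to0$ in probability.
\end{theorem}

\section{Consistency of variable selection}

Let $\wh I$ be the support of $\wh\beta$. Theorem 4.1 of [BB] asserts that $\PP(\wh I=I^*)\to1$ under Assumption 1, $k^*r\to0$ and two further requirements. The first is $\min_{j\in I^*}|\beta_j^*|>4r$. The second is that, for some constant $d$, the off-diagonal entries in the rows $I^*$ of $\Sigma$ and of $\frac1{2n}\sum_iZ_iZ_i'$ are at most $d/k^*$ in absolute value. When $k^*=1$ the second requirement always holds, with $d=K^2$. The following examples, in which $r\to0$, therefore meet all the hypotheses.

\medskip
\noindent{\it Example 1.} Let $M=1$, let $q$ be uniform on $\{-1,1\}$ or on $[-1,1]$, and let $\theta^*=(0,5r)$. Then $|p_1-\frac12|\le5r/4$, and Lemma \ref{null} gives $\PP(\wh I=\emptyset)\to1$.

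\medskip
\noindent{\it Example 2.} Let $M=2$ and $\theta^*=(0,1,0)$. Under $q$, let $x_1$ be uniform on $\{-1,1\}$ and $x_2=2x_1$. If $\beta_1\ne0$, replacing $(\beta_1,\beta_2)$ by $(0,\beta_2+\beta_1/2)$ preserves $Q_n$ and lowers the penalty. Hence $1\notin\wh I$ almost surely.

\medskip
The examples suggest that the signal strength and the constant $d$ should both be measured against the curvature $b$. With this change the conclusion holds. The proof follows the coherence arguments of Lounici (2008) and Bunea (2008).

\medskip
\noindent{\it Assumption 2.} $k^*\ge1$ and $\min_{j\in I^*}|\beta^*_j|\ge4r/b$.

\medskip
\noindent{\it Condition C.} For a constant $d<b/3$, we have $|H_{jk}|\le d/k^*$ whenever $j\in J$ and $k\ne j$.

\begin{theorem}\label{sel}
Suppose that Assumptions 1 and 2 and Conditions $\bar H$ and C hold, and $k^*r\to0$. Then $\PP(\wh I=I^*)\to1$.
\end{theorem}

\section{Conclusions}

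\noindent 1. Risk consistency of the $\ell_1$ penalized estimator follows from one comparison of a maximizer with its independent copy, together with Hoeffding's inequality. Neither step asks for identically distributed observations, so cases and controls are handled together and at no extra cost.

\medskip
\noindent 2. The same comparison, centered at $\theta^*$, gives the $\ell_1$ rate under a condition on the population Hessian, and with it the consistency of the odds ratio. Consistent selection needs stronger hypotheses than those of [BB], and Theorem \ref{sel} provides a sufficient set.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use the inequality of Hoeffding (1963) in the following form. If $A_1,\ldots,A_m$ are independent and $|A_i|\le C$, then for $y>0$
\begin{equation}\label{hoeff}
\PP\Big(\Big|\sum_{i=1}^m(A_i-\EE A_i)\Big|>y\Big)\le2\exp\Big(-\frac{y^2}{2mC^2}\Big).
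\end{equation}

\medskip
\noindent{\bf Proof of Lemma \ref{size}.} Since $Q_n\ge0$, comparison with $\theta=0$ gives $\lambda|\wh\beta|_1\le Q_n(0)=\log2\le1$. The intercept is not penalized, so $\partial Q_n(\wh\theta)/\partial\delta=0$. This says that the numbers $\psi'(\wh\delta+\wh\beta'X_i)$ have average $\frac12=\psi'(0)$. The numbers $\wh\delta+\wh\beta'X_i$ are therefore neither all positive nor all negative. Thus $|\wh\delta|\le L|\wh\beta|_1$ and $|\wh\theta|_1\le K|\wh\beta|_1$. $\blacksquare$

\bigskip
\noindent{\bf Proof of Lemma \ref{exchange}.} By monotone convergence along a countable dense subset, we may take $T$ finite. We may also take $m=1$: in general, replace the summands one at a time, conditioning on the other summands and absorbing them into $F$.

Drop the index and put $\mu(\theta)=\EE\phi(\theta'Z)$. Let $U=U(Z)$ attain the maximum on the left. Let $\wt U$ have the same law as $U$ and be independent of $Z$. Then $\EE F(U)=\EE F(\wt U)$ and $\EE\mu(U)=\EE\mu(\wt U)=\EE\phi(\wt U'Z)$. So the left side equals
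\begin{align*}
&\EE\big[\tfrac12F(U)+\tfrac12F(\wt U)+\phi(\wt U'Z)-\phi(U'Z)\big]\\
&\qquad\le\EE\big[\tfrac12F(U)+\tfrac12F(\wt U)+|\wt U'Z-U'Z|\big]\\
&\qquad\le\tfrac12\EE\max_{\theta\in T}\{F(\theta)+2\theta'Z\}+\tfrac12\EE\max_{\theta\in T}\{F(\theta)-2\theta'Z\}.
\end{align*}
For the last step, insert in the first maximum whichever of $U,\wt U$ has the larger inner product with $Z$, and insert the other in the second. The last line is the right side of the lemma. $\blacksquare$

\bigskip
\noindent{\bf Proof of Lemma \ref{noise}.} Let $\xi=\frac1n\sum_{i=1}^{2n}\varepsilon_iZ_i$. Apply Lemma \ref{exchange} with $m=2n$, the $1$-Lipschitz functions $\phi_i(t)=\psi(t)-Y_it$ and $F(\theta)=-2ns|\theta-\theta^\circ|_1$, and divide by $2n$. Since $\EE G(\theta^\circ)=0$ and $\EE\xi=0$, we obtain
\[
\EE W(s,\theta^\circ)\le\EE\max_{\theta\in T_s}\big\{(\theta-\theta^\circ)'\xi-s|\theta-\theta^\circ|_1\big\}.
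\]
This maximum is zero when $|\xi|_\infty\le s$. It never exceeds $4K/s$, because $|\theta-\theta^\circ|_1\le2/s$ and $|\xi|_\infty\le2K$. Finally, (\ref{hoeff}) and a union bound give $\PP(|\xi|_\infty>s)\le2(M+1)\exp\{-ns^2/(4K^2)\}$. $\blacksquare$

\bigskip
\noindent{\bf Proof of Theorem \ref{main}.} Let $s=\lambda/K$. By Lemma \ref{size}, $\wh\theta\in T_s$ and $s|\wh\theta|_1\le\lambda|\wh\beta|_1$. Also $G(0)=0$. Hence, by the definition of $\wh\theta$,
\begin{align*}
Q(\wh\theta)&=\big\{Q_n(\wh\theta)+\lambda|\wh\beta|_1\big\}+\big\{G(\wh\theta)-\lambda|\wh\beta|_1\big\}\\
&\le Q_n(\theta^*)+\lambda|\beta^*|_1+W(s,0).
\end{align*}
Taking expectations and using Lemma \ref{noise} proves (\ref{risk}).

By (\ref{er}), $nr^2/\log(2(M\vee n))\to\infty$, so
\begin{equation}\label{tiny}
\eta(cr)=o(1/n)\quad\mbox{for every fixed } c>0 .
\end{equation}
For $\lambda=2r$, (\ref{bregman}) and Markov's inequality now give $\PP(\Delta>\alpha)\le\{2Bk^*r+\eta(2r/K)\}/\alpha\to0$. $\blacksquare$

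\bigskip
The main theorem is now proved. The remaining proofs use two standard facts.

\medskip
\noindent{\it Fact 1.} Consider at most $(M+1)^2$ averages, each of $2n$ independent variables bounded by a fixed constant. Their largest deviation from their means is $o_P(r)$. This follows from (\ref{hoeff}), a union bound and (\ref{er}).

\medskip
\noindent{\it Fact 2} (after Bach, 2010). Since $|\psi'''|\le\psi''$, we have $e^{-|h|}\le\psi''(a+h)/\psi''(a)\le e^{|h|}$. Integrating the lower bound twice gives
\[
\psi(a+h)-\psi(a)-\psi'(a)h\ \ge\ \psi''(a)\big(e^{-|h|}-1+|h|\big)\ \ge\ \frac{\psi''(a)h^2}{2+|h|}.
\]
The last step is a rearrangement of $\tanh(|h|/2)\le|h|/2$.

\bigskip
\noindent{\bf Proof of Lemma \ref{null}.} The vector $\nabla Q_n(0)=\frac1{2n}\sum_i(\frac12-Y_i)Z_i$ has intercept coordinate zero and mean $\int(\frac12-p_1(x))zq(x)dx$. By Fact 1, $|\nabla Q_n(0)|_\infty<2r$ with probability tending to one. By convexity,
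\[
Q_n(\theta)+2r|\beta|_1\ge Q_n(0)+\big(2r-|\nabla Q_n(0)|_\infty\big)|\beta|_1 .
\]
On that event, therefore, $\wh\beta=0$, and $\wh\theta=0$ by Lemma \ref{size}. $\blacksquare$

\bigskip
\noindent{\bf Proof of Theorem \ref{rates}.} If $k^*=0$, then $p_1$ is constant, and it equals $\frac12$ because $f_1$ is a density. So $\theta^*=0$ and Lemma \ref{null} applies.

Let $k^*\ge1$, and put $u=\wh\theta-\theta^*$, $t=|u|_1$, $v=(u'Vu)^{1/2}$ and $s=r/(4K)$. Then $\wh\theta\in T_s$ by Lemma \ref{size}, and $\theta^*\in T_s$ for large $n$ since $k^*r\to0$. By Lemma \ref{noise} and (\ref{tiny}), $W=W(s,\theta^*)$ is $o_P(r^2)$. The definitions of $\wh\theta$ and $W$ give
\[
\Delta\le2r\big(|\beta^*|_1-|\wh\beta|_1\big)+rt/4+W .
\]
By the triangle and Cauchy--Schwarz inequalities,
\[
|\beta^*|_1-|\wh\beta|_1\le2\sum_{j\in I^*}|u_j|+|u_0|-t\le\sqrt{5k^*}\,v-t .
\]
In the other direction, (\ref{bregman}), Fact 2 and $|u'z|\le Kt$ give
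\begin{equation}\label{curv}
\Delta\ge\frac{u'Hu}{2+Kt}\ge\frac{bv^2}{2+Kt}.
\end{equation}
Combining the three displays and maximizing over $v$, we find
\[
\frac74rt\le2r\sqrt{5k^*}\,v-\frac{bv^2}{2+Kt}+W\le\frac{5k^*r^2}{b}(2+Kt)+W .
\]
This inequality is linear in $t$, and reads $(7/4-5Kk^*r/b)\,t\le10k^*r/b+W/r$. Hence $t\le(40/7+o_P(1))k^*r/b$, and $40/7<6$. $\blacksquare$

\bigskip
\noindent{\bf Proof of Theorem \ref{odds}.} We have $|\wh R/R-1|\le\exp(2L|\wh\beta-\beta^*|_1)-1$, which is $o_P(1)$ by Theorem \ref{rates}. Since $R\le\exp(2L|\beta^*|_1)$, both limits follow.

It remains to check that Condition H forces $k^*=0$. Fix $x$ in the support of $q$, which is also the support of $f_0$ and of $f_1$. Any neighborhood of $x$ contains all $2n$ observations with positive probability. By continuity, Condition H makes $p_0(x)p_1(x)zz'-bV$ positive semidefinite. So the rank $k^*+1$ of $V$ is at most one. $\blacksquare$

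\bigskip
\noindent{\bf Proof of Theorem \ref{sel}.} We keep the notation $u$, $t$, $W$ from the proof of Theorem \ref{rates}, and put $g=-\nabla Q_n(\wh\theta)$. By optimality, $|g|_\infty\le2r$, and $g_j=2r\,{\rm sign}(\wh\beta_j)$ for $j\in\wh I$.

We first show that $|Hu+g|_\infty=o_P(r)$. Taylor's formula and Fact 2 give
\[
|g+\nabla Q_n(\theta^*)+\Sigma u|_\infty\le Ke^{Kt}u'\Sigma u .
\]
Since $\nabla Q(\theta^*)=0$, Fact 1 shows that $|\nabla Q_n(\theta^*)|_\infty$ and $\max_{j,k}|\Sigma_{jk}-H_{jk}|$ are $o_P(r)$. Moreover $t=o_P(1)$ and $\Delta\le3rt+W=o_P(r)$, so $u'Hu=o_P(r)$ by (\ref{curv}). It follows that $u'\Sigma u$ and $|(\Sigma-H)u|_\infty$ are $o_P(r)$, which proves the claim.

Because $6d/b<2$, the claim and Theorem \ref{rates} show that, with probability tending to one,
\begin{equation}\label{event}
dt/k^*+|Hu+g|_\infty<2r .
\end{equation}
We work on this event. Let $h$ agree with $u$ outside $J$ and vanish on $J$. Then $h'g=2r|h|_1$. Since $h'Hh\ge0$, Condition C gives $h'Hu\ge-|h|_1dt/k^*$. Thus
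\[
2r|h|_1=h'(Hu+g)-h'Hu\le\big(|Hu+g|_\infty+dt/k^*\big)|h|_1 .
\]
By (\ref{event}), $h=0$, that is, $\wh I\subseteq I^*$. For $j\in I^*$, Conditions $\bar H$ and C and (\ref{event}) give
\[
b|u_j|\le H_{jj}|u_j|\le|g_j|+dt/k^*+|Hu+g|_\infty<4r\le b|\beta_j^*| .
\]
Therefore $\wh\beta_j\ne0$, and $I^*\subseteq\wh I$. $\blacksquare$

\end{document}
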